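# A LONG-SECANT ALGORITHM FOR ARBITRARY RANK DEFECTS AND ITS UNIFORM R-SUPERLINEAR CONVERGENCE IN ANALYTIC CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for unconstrained convex minimization that uses function values, gradients and exact real arithmetic. It needs no hypothesis on the rank of the Hessian or on the growth at the minimizer. Let $f$ be convex on the ball of radius $2$ in $\mathbb R^n$, with a minimizer in the concentric ball of radius $1/2$, and let $\|\nabla^kf\|\le M^{k+1}(k!)^\sigma$ for all $k$. The analytic case is $\sigma=1$. Given $M$ and $\sigma$, the algorithm reaches accuracy $\varepsilon$ in function value with $\operatorname{poly}(n,\sigma,\log M)\log^{19/20}(1/\varepsilon)$ evaluations and operations. For normalized convex polynomials of degree $d$, a variant needs only $\operatorname{poly}(n,d,\log\log(1/\varepsilon))$. Conversely, every deterministic method using values and gradients needs at least of order $\log^{1/3}(1/\varepsilon)$ evaluations on the analytic class, even for $n=1$.

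2020 Mathematics Subject Classification: 90C25, 90C60, 65K05.

Keywords and phrases: convex function, rank defect, superlinear convergence, secant method, oracle complexity.

## 1. Introduction

We consider the problem of finding $x$ with $f(x)-f^*\le\varepsilon$, where $f$ is a smooth convex function of $n$ variables with minimum $f^*=f(x^*)$. The Newton and BFGS methods converge superlinearly when $\nabla^2f(x^*)$ is positive definite. When it is singular they can slow to a linear rate, as they do on $x^4$. The tensor methods of Schnabel and Chow [16] address this difficulty with a quartic model. Ge and Xia [5] instead replace $f$ by
$$\hat f(x)=f(x)+\alpha\,v(x)^T\nabla^2f(x)\,v(x),$$
where $v(x)$ approximates a null vector of $\nabla^2f(x^*)$. They assume a positivity condition on the fourth derivative and estimate $\nabla\hat f$ by differences along $v(x)$. They give a convergence theorem for the resulting BFGS method, without a rate. Behind their paper lies a general question: do convexity and smoothness alone allow superlinear convergence, whatever the rank defect?

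Known superlinear results at degenerate minimizers assume, for example, uniform convexity [4] or an error bound [9], and their constants depend on that assumption. Without such assumptions, cutting-plane methods need $O(n\log(1/\varepsilon))$ evaluations, and this dependence on $\varepsilon$ is optimal for nonsmooth convex functions [11]. For convex polynomials, Slot, Steurer and Wiedmer [18] obtain running time polynomial in the input size and $\log(1/\varepsilon)$. They list the complexity of the exact decision problem as unknown. The algebraic algorithms of Renegar [13, 14] depend on $\log\log(1/\varepsilon)$, but their cost is exponential in $n$.

For integers $M\ge2$ and $\sigma\ge1$, let $\mathcal G(n,M,\sigma)$ be the class of smooth convex functions on $\{|x|<2\}\subset\mathbb R^n$ that have a minimizer with $|x^*|\le1/2$ and satisfy
$$\|\nabla^kf(x)\|\le M^{k+1}(k!)^\sigma\qquad(k\ge0,\ |x|<2).$$
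For $\sigma=1$ these functions are analytic. For $\sigma\ge2$ they form a Gevrey class, which contains nonconstant functions whose derivatives all vanish at the minimizer. The *cost* of an algorithm is its number of evaluations of $(f,\nabla f)$, arithmetic operations and comparisons, all exact. We prove three results.

1. On $\mathcal G(n,M,\sigma)$, accuracy $\varepsilon$ costs $\operatorname{poly}(n,\sigma,\log M)\log^{19/20}(1/\varepsilon)$ (Theorem 3.3). We know of no earlier $o(\log(1/\varepsilon))$ bound that is uniform on such a class in several variables.
2. Let $f$ be a convex polynomial of degree $d$ that is bounded in modulus by $1$ on the unit ball and has a minimizer there. Then the cost is $\operatorname{poly}(n,d,\log\log(1/\varepsilon))$, although $f$ may have exponentially many coefficients (Theorem 3.2). This gives a complexity bound for the exact unconstrained decision problem (Corollary 3.1).
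3. For deterministic methods using values and gradients, the exponent $19/20$ cannot be lowered below $1/3$ (Theorem 4.1).

These bounds count real operations, not bits. The constants are large, and we do not claim that the exponents are sharp.

Like Ge and Xia, we remove the degeneracy by taking differences along selected directions. Our differences are long, and the directions come from comparing level sets at widely separated heights. Several ingredients have classical sources. Newton steps on a higher derivative locate clusters of zeros in one variable [6, 13]. Level sets of convex functions of finite type are compared with Taylor coefficients in [3] and with weighted homogeneous models in [17]. On a quadratic, our elimination is a conjugate direction method [12].

Section 2 describes the algorithm and Section 3 proves the upper bounds. Section 4 contains examples and the lower bound.

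## 2. A New Algorithm

Logarithms are to base $2$, and $U$ is the closed Euclidean unit ball. We design the algorithm for polynomials and transfer it to $\mathcal G(n,M,\sigma)$ in Theorem 3.3. Let $d\ge2$ and $D\ge20$ be integers.

**Assumption 1.** $f$ is a convex polynomial on $\mathbb R^n$ of degree at most $d$.

**Assumption 2.** $f(0)-f^*\le1$, and $f(x)-f^*>2^D$ for $|x|\ge1$.

**Assumption 3.** $|\nabla f|\le2^{4dD}$ on $U$.

The aim is accuracy $2^{-D}$. The algorithm evaluates $f$ only in $U$ and uses only differences of values, so we write $f^*=0$. For a real *height* $s$, put
$$S_s=\{x:f(x)\le2^s\},\qquad B_s=S_s-S_s,$$
and let $\|\cdot\|_s$ be the norm with unit ball $B_s$. Convexity gives
$$\|v\|_{s'}\le\|v\|_s\le2^{s'-s}\|v\|_{s'}\qquad(s\le s').\tag{2.1}$$
Set
$$\mu=4d^2,\quad \Lambda=n^2\lceil\log(nd)\rceil,\quad R_0=3^{n+1}n\mu,\quad R_1=(1+\sqrt n)^nR_0.$$
The letter $P$ denotes any quantity bounded by a fixed polynomial in $n$, $\log d$ and $\log D$. A basis $e_1,\dots,e_k$ of a subspace is a *system of axes* for heights $a<b$ if
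$$\max_i\|\xi_ie_i\|_s\le R_1\Big\|\sum_i\xi_ie_i\Big\|_s\qquad(s=a,b,\ \xi\in\mathbb R^k).$$

We use three auxiliary operations, each of cost $P$ by Lemma 3.2. In them $x$ is the best point evaluated so far, so $f(x)\le1$.

**(O1)** Either certify $f(x)<2^{-D}$, which ends the whole computation, or find a power of two $\theta$ with $f(x)\le\theta\le4f(x)$ and evaluate a point of value at most $\frac34f(x)$.

**(O2)** For an integer $s\in[-D,D]$ with $x\in S_{s-1}$, find a Euclidean norm $|\cdot|_s$ with $\|v\|_s\le|v|_s\le R_0\|v\|_s$.

**(O3)** Given $|\cdot|_a$, $|\cdot|_b$ and a subspace $Y$, find a system of axes of $Y$ whose first vector maximizes $|v|_a/|v|_b$ on $Y$ up to a factor $\sqrt n$.

We also use the ellipsoid method [7, Chapter 3] in the following form.

**(E)** Given an ellipsoid $E$ of dimension at most $n$ and $0<\rho\le1/2$, the method submits $O(n^2\log(1/\rho))$ points $z\in E$ and receives a linear functional $a_z$ for each. Every translate of $\rho E$ inside $E$ then contains a point $\zeta$ with $a_z(\zeta-z)\ge0$ for some submitted $z$.

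If the ellipsoids are slightly enlarged, the square roots in the method are needed only to relative accuracy of order $n^{-2}$. Bisection supplies them, so each step below costs $P$. To *minimize $f$ by* (E), we answer $\nabla f(z)$ for $z\in U$ and $z$ otherwise. If a translate of $\rho E$ lies in $E\cap\{f\le t\}$ with $t\le2^D$, then a point of value at most $t$ is evaluated.

The main step linearizes the equation $f(z+p)=f(z-p)$ at $x$:
$$f(x+p)-f(x-p)+y^T(z-x)=0,\qquad y=\nabla f(x+p)-\nabla f(x-p).\tag{2.2}$$
Suppose that $f$ grows like $t^m$ along $p$ and that $p$ is long. Then $f(z+p)-f(z-p)$ is nearly proportional to the $(m-1)$st derivative along $p$, whose zero is simple. The order $m$ need not be known.

Fix a sufficiently large absolute integer $C$. There are two choices of parameters:
$$\begin{aligned}
&\text{A:}&&q=\lceil D^{1/17}\rceil,&&K=Cnq\Lambda,&&\lambda=Cq^2K,&&G=50nq\lambda,&&L=G^2;\\
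&\text{B}_j\ (j\ge0)\text{:}&&q=2d,&&K=2^jCnq\Lambda,&&\lambda=Cq^2K,&&G=50n\lambda,&&L=2qG.
\end{aligned}$$
A choice is *admissible* if $L\le D/2$. In both cases
$$K\ge nq\Lambda,\qquad\lambda=Cq^2K,\qquad G\ge50n\lambda,\qquad L\ge2qG.\tag{2.3}$$

**Algorithm 2.1 (Sweep).** The input is an integer $u$, an evaluated point $x\in S_{u-1}$ and a subspace $Y_0$. Put $\mathcal A_0=x+Y_0$ and $i=0$.

**Step 1.** If $Y_i=0$, evaluate the single point of $\mathcal A_i$ if it lies in $U$, and stop.

**Step 2.** Put $b_i=u+L-i\lambda$. Find $v\in Y_i$ maximizing $|v|_u/|v|_{b_i}$ up to a factor $\sqrt n$. If its ratio is at most $2^{L/q}$, go to Step 4.

**Step 3.** Take a positive multiple $p$ of $v$ with $1/(6\mu)\le|p|_{u+L/4}\le1/(3\mu)$. Let $\mathcal A_{i+1}$ be the set of $z\in\mathcal A_i$ satisfying (2.2), and let $Y_{i+1}=Y_i\cap y^\perp$. Increase $i$ and go to Step 1.

**Step 4.** Minimize $f$ by (E) on $\{z\in\mathcal A_i:|z-x|_u\le R_0\}$, if this set is nonempty, with $\rho=2^{-2G/q}$. Stop.

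The sweep requires the level sets to shrink substantially in every direction of $Y_0$. The next procedure handles the remaining directions.

**Algorithm 2.2 (Jump).** The input is an integer $u$ such that the best point $x$ lies in $S_{u-4}$. Use choice A and put $r=2^{-Cn\Lambda}$.

**Step 1.** Find axes $e_i$ of $\mathbb R^n$ for the heights $u,u+L$. Let $Y_0$ be the span of those with $|e_i|_u\ge2^G|e_i|_{u+L}$. Let $\pi$ be the $|\cdot|_u$-orthogonal projection with kernel $Y_0$. In the range of $\pi$, run (E) on the $|\cdot|_u$-ball of radius $2R_0$ about $\pi x$, with $\rho=r/(4R_0)$. Answer each submitted point $\eta$ by Steps 2–4. If $\pi=0$, submit $\eta=0$.

**Step 2.** Apply (O1) to the best point $x'$, obtaining $\theta$. If $\theta\le2^{u-G/5}$, stop. Otherwise put $S=\{f\le f(x')+\theta\}$. Find $z\in S$ minimizing $|\eta-\pi z|_u^2$ over $S$ to within $r^4/(4R_0^2)$.

**Step 3.** If $|\eta-\pi z|_u>r$, answer with the functional $\langle\eta-\pi z,\cdot\rangle_u$ and pass to the next submitted point.

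**Step 4.** If this step has already been used for $\eta$, stop. Otherwise run Algorithm 2.1 on $(u,z,Y_0)$, apply (O1) $9n\lambda$ times, and go to Step 2.

**Algorithm 2.3 (Long-secant algorithm).** Evaluate $f$ at $0$. Repeat the following steps until (O1) ends the computation.

**Step 1.** Apply (O1) to the best point $x$ and define $u$ by $2^u=16\theta$. Thus $2^{u-6}\le f(x)\le2^{u-4}$.

**Step 2, variant A.** Run Algorithm 2.2 if choice A is admissible. Then apply (O1) $q^3$ times.

**Step 2, variant B.** Run Algorithm 2.1 on $(u,x,\mathbb R^n)$ for every admissible choice $\mathrm B_j$.

## 3. Convergence Analysis

Assumptions 1–3 are in force up to and including Theorem 3.1. In the lemmas, constants implied by $O(\cdot)$ are absolute and independent of $C$. Note that $\log R_1=O(\Lambda/n)$.

For $v\ne0$ write $f(z+tv)=\sum_jc_j(z)t^j$, and define
$$\nu_{z,v}(s)=\max_{j\ge1}\frac{\log|c_j(z)|-s}{j}.$$
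This function is convex and piecewise affine, with slopes among $-1,-\frac12,\dots,-\frac1d$.

**Lemma 3.1.** *For $z\in S_s$,*
$$|\nabla^kf(z)[v_1,\dots,v_k]|\le2^s\prod_i(\mu\|v_i\|_s).\tag{3.1}$$
*For $z\in S_{s-1}$,*
$$\|w\|_s\le1/(3\mu)\ \Longrightarrow\ |f(z+w)-f(z)|\le2^{s-1},\tag{3.2}$$
$$\mu^{-1}2^{\nu_{z,v}(s)}\le\|v\|_s\le2\cdot2^{\nu_{z,v}(s)}.\tag{3.3}$$

**Proof.** Let $g$ be a polynomial of degree at most $d$, and let $z'\in S_s$. Markov's inequality on the segment $[z,z']$ gives $|\nabla g(z)^T(z'-z)|\le2d^2\max_{S_s}|g|$, as in [19]. Subtracting two such expressions gives $|\nabla g(z)^Tv|\le\mu\|v\|_s\max_{S_s}|g|$. Iteration proves (3.1), which implies (3.2) and the left inequality in (3.3). Finally, with $\nu=\nu_{z,v}(s)$ we have $|c_j|\le2^{s+j\nu}$. Hence $z\pm2^{-\nu}v/3\in S_s$, which gives the right inequality. ∎

**Lemma 3.2.** *Each of (O1)–(O3), and Step 2 of Algorithm 2.2, can be carried out at cost $P$.*

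**Proof.** Let $f(x)\le1$ and $2^{-D-1}\le\tau\le2^{D-1}$. Consider the symmetric convex body
$$B=\{w:f(x\pm w)\le f(x)+\tau\}.$$
Then $x+B\subset U$, and $B$ contains the Euclidean ball of radius $\tau2^{-4dD}$.

Choose any direction. Bisection on the binary exponent finds $v_1$ in that direction with $v_1\in B$ and $2v_1\notin B$. At the offending point $x\pm2v_1$, the gradient, or the radial vector if the point is outside $U$, gives a separating functional. After scaling, it satisfies $a_1(v_1)=1$ and $|a_1|\le2$ on $B$. Repeat in $\ker a_1$, then in $\ker a_1\cap\ker a_2$, and so on.

For $w=\sum\xi_iv_i\in B$ we obtain $|\xi_i|\le2+2\sum_{j<i}|\xi_j|$. So $B$ lies between $\operatorname{conv}\{\pm v_i\}$ and $3^n$ times this polytope. With $\tau=2^{s-1}$ and $|w|_s^2=n\sum\xi_i^2$, (3.2) gives (O2).

For (O1), suppose that $f(x)\ge\tau$. Take $x+w$ on the segment $[x,x^*]$ with $f(x+w)=f(x)-\tau$. Markov's inequality on $[x,x+w]$ bounds the $j$th Taylor coefficient along $w$ by $\tau(2d^2)^j$ for $j\ge1$, so $w\in\mu B$. On $x+\frac34w+\frac14B\subset x+\mu B$ we have $f\le f(x)-\tau/2$. Hence (E), with $\rho=2^{-O(\Lambda)}$, finds a decrease of at least $\tau/2$.

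Call this test successful if it finds such a decrease. Success implies $f(x)\ge\tau/2$, and failure implies $f(x)<\tau$. The test fails at $\tau=4$. If it also fails at $2^{-D}$, we are done. Otherwise bisection on the exponent finds a success at some $\tau$ and a failure at $2\tau$. Take $\theta=2\tau$.

For (O3), choose from a $|\cdot|_b$-orthogonal basis of $Y$ the vector $e_1$ of largest ratio $|e_1|_a/|e_1|_b$. This ratio is within $\sqrt n$ of the maximum on $Y$. Continue in the $|\cdot|_a$-orthogonal complement of $e_1$. If $w=\xi_1e_1+w'$ is the corresponding decomposition, then $|\xi_1e_1|_a\le|w|_a$. Hence $|\xi_1e_1|_b\le\sqrt n|w|_b$ and $|w'|_b\le(1+\sqrt n)|w|_b$. Induction gives the axes inequality.

In Step 2 of Algorithm 2.2, (O2) and (3.2) at height $\log(2\theta)$ place $S$ between homothetic ellipsoids of ratio $2^{O(\Lambda)}$. The objective lies in $[0,9R_0^2]$ on $S$. By convexity, the acceptable points include a homothetic copy of $S$ of ratio $r^4/(36R_0^4)$. Apply (E), answering with a separating functional outside $S$ and with the gradient of the objective inside. ∎

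For a subspace $Y$ put $V_Y(s)=\log\operatorname{vol}_Y(B_s\cap Y)$, with $V_{\{0\}}=0$. We call $Y$ *$K$-straight* on an interval if $V_Y$ is within $K$ of an affine function there.

**Lemma 3.3.** (1) *$V_Y$ is within $O(\Lambda)$ of a concave function on $\mathbb R$.*

(2) *Let $Y$ be $K$-straight on $[a,b]$, with $K\ge\Lambda$, and let $e_i$ be axes for $a,b$. Let $\ell_i$ be the affine function, of slope $-\omega_i$, that equals $\log\|e_i\|_s$ at $s=a,b$. Then*
$$\log\Big\|\sum\xi_ie_i\Big\|_s=\max_i\big(\log|\xi_i|+\ell_i(s)\big)+O(K)\qquad(a\le s\le b).\tag{3.4}$$

**Proof.** Axes exist for any $a<b$: simultaneously diagonalize the John ellipsoids of the two unit balls. By (3.3) at $x^*$ and the convexity of $\nu$, we have $\|e_i\|_s\le2\mu2^{\ell_i(s)}$ on $[a,b]$. Thus $B_s\cap Y$ contains
$$T_s=\operatorname{conv}\{\pm2^{-\ell_i(s)}e_i/(2\mu)\}.$$
The function $\log\operatorname{vol}T_s$ is affine. By the axes inequality, it equals $V_Y(s)-O(\Lambda)$ at $s=a,b$. So no chord of $V_Y$ exceeds $V_Y$ by more than $O(\Lambda)$. Taking the least concave majorant proves (1).

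In (2), straightness now gives $\operatorname{vol}(B_s\cap Y)\le2^{O(K)}\operatorname{vol}T_s$. Let $w=\sum\xi_ie_i\in B_s$. Replacing the $i$th pair of vertices of $T_s$ by $\pm w$ multiplies its volume by $2\mu|\xi_i|2^{\ell_i(s)}$. This factor is therefore at most $2^{O(K)}$, which proves the lower bound in (3.4). The upper bound is the triangle inequality. ∎

**Lemma 3.4.** *There is an absolute constant $c_0\ge1$ with the following property. If $K\ge c_0\Lambda$ and $L>0$, the heights $u$ for which $\mathbb R^n$ is not $K$-straight on $[u-L,u+L]$ are covered by at most $4nL/K$ intervals of length $4L$.*

**Proof.** Choose $c_0$ so that a concave function lies within $K/2$ of $V_{\mathbb R^n}$. By (2.1), $V_{\mathbb R^n}$ is nondecreasing and $n$-Lipschitz, so the slopes of this concave function lie in $[0,n]$. Across each exceptional interval $[u-L,u+L]$ its slope falls by at least $K/(4L)$. A maximal disjoint family of these intervals therefore has at most $4nL/K$ members. Their concentric doubles give the cover. ∎

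Dividing $f$ by $2^u$ only shifts all heights. In the next lemma, and in the proofs of the two that follow it, we use this to take $u=0$.

**Lemma 3.5.** *There is an absolute constant $c_1$ with the following property. Let $a\le0<b$, let $m$ be a positive integer, and let $0<\delta\le\min\{2^a,d^{-c_1m}\}$. Suppose that:*

- *$\|w\|_b\le\delta\|w\|_0$ on a subspace $Y_0$;*
- *$x\in S_0$ and $\hat x\in(x+Y_0)\cap S_{a-1}$;*
- *$v\in Y_0$ and $\nu_{\hat x,v}(s)=-s/m$ on $[a,b]$;*
- *$h\ge1/\delta$ and $h^22^{-b/m}\le\delta$.*

*Let $\ell$ be the linearization at $x$ of*
$$\Phi(z)=\frac{f(z+hv)-f(z-hv)}{2h^{m-1}},$$
*and let $g=\nabla\Phi(x)$. Then, with $\Gamma=d^{O(m)}$, for all $w\in Y_0$ and $s\in[a,b]$,*
$$g^Tv\ge1,\qquad|\ell(\hat x)|\le\Gamma2^{a/m},\qquad|g^Tw|\le\Gamma\big(2^{s/m}\|w\|_s+\delta\|w\|_0\big).\tag{3.5}$$

**Proof.** The factor $\Gamma$ may change from line to line. Put $R=2^{b/m}$. The hypothesis on $\nu$ says that $|c_m(\hat x)|=1$ and
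$$|c_j(\hat x)|\le2^{s(1-j/m)}\qquad(j\ge1,\ a\le s\le b).$$
Use $s=0$ for $j<m$ and $s=b$ for $j>m$. This gives
$$|f(\hat x\pm hv)-c_m(\hat x)(\pm h)^m|\le h^m(2/h+2h/R)<h^m.$$
Since $f\ge0$, it follows that $m$ is even and $c_m(\hat x)=1$. Taking $s=a$ also gives $|c_{m-1}(\hat x)|\le2^{a/m}$.

By (3.1) and (3.3), for $s\in[a,b]$, $z\in S_s$ and $k=0,1,2$,
$$|\nabla^kc_j(z)[w,\dots,w]|\le(2\mu)^{j+k}2^{s(1-j/m)}\|w\|_s^k.\tag{3.6}$$
For $z\in S_0$, the left side is therefore at most
$$\Gamma\|w\|_0^k\quad(j<m),\qquad\Gamma(2\mu/R)^{j-m}\|w\|_b^k\quad(j\ge m).\tag{3.7}$$

Now $\Phi=\sum_{j\text{ odd}}h^{j-m+1}c_j$. Summing (3.7) over odd $j\ne m-1$ gives, for $k=0,1$,
$$|\nabla^k(\Phi-c_{m-1})(x)[w]|\le\Gamma(h^{-2}+h^2/R)\|w\|_0^k\le\Gamma\delta\|w\|_0^k.\tag{3.8}$$

Next we show that convexity makes $c_{m-1}$ almost affine. Let $z\in S_0$ and $w\in Y_0$ with $\|w\|_0\le1$. For $t=\pm1/\delta$,
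$$0\le\nabla^2f(z+tv)[w,w]=\sum_jt^j\nabla^2c_j(z)[w,w].$$
Divide by $|t|^{m-1}$. By (3.7), the terms with $j\le m-2$ total at most $\Gamma\delta$ in modulus. Those with $j\ge m$ total at most $\Gamma|t|\delta^2=\Gamma\delta$. Since $m-1$ is odd, the two signs of $t$ give
$$|\nabla^2c_{m-1}(z)[w,w]|\le\Gamma\delta.$$

Polarize this bound and integrate along $[x,\hat x]\subset S_0$, using $\|x-\hat x\|_0\le1$. Together with (3.8), this yields
$$|\ell(\hat x)-c_{m-1}(\hat x)|\le\Gamma\delta,\qquad|(g-\nabla c_{m-1}(\hat x))^Tw|\le\Gamma\delta\|w\|_0\quad(w\in Y_0).$$
We have $\nabla c_{m-1}(\hat x)^Tv=m\ge2$ and $\delta\le2^{a/m}$. These facts prove the first two claims when $c_1$ is large. The third follows from (3.6) at $\hat x$ with $j=m-1$ and $k=1$. ∎

**Lemma 3.6.** *Algorithm 2.1 costs $Pq^3$ with choice A and $P$ with choice $\mathrm B_j$. Suppose that $Y_0$ is $K$-straight on $[u-G,u+L]$ and that $\|w\|_{u+L}\le2^{-G/2}\|w\|_u$ on $Y_0$. Put $\phi=\min_{x+Y_0}f$. Then afterwards the best value is at most*
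$$2^{2n\lambda+1}\max\{\phi,2^{u-G/5}\}.$$

**Proof.** By (3.2), the probes $x\pm p$ lie in $S_{u+L/4}\subset U$. A coercive convex polynomial is strictly convex on every line, so $y^Tp>0$. Each pass therefore lowers $\dim Y_i$ by one, at cost $P$. With choice A, Step 4 costs $PG/q=Pq^3$. With choice $\mathrm B_j$ it is never reached, since by (3.3) every ratio in Step 2 is at least $2^{(L-n\lambda)/d-O(\Lambda)}>2^{L/q}$.

Take $u=0$ and put
$$a_i=1+\log\max\{\phi,2^{-G/5}\}+2i\lambda.$$
We must reach the value $2^{a_n}$. If $a_n\ge0$, then $x$ already does so. Assume $a_n<0$. We prove by induction:

$(*)$ *$Y_i$ is $(K+O(iq\Lambda))$-straight on $[a_i,b_i]$, and $\mathcal A_i$ contains a point $\hat x_i\in S_{a_i-1}$.*

This holds for $i=0$. By (2.3), the straightness constant in $(*)$ is always $O(K)$.

*The selected line has a single order of growth.* Let $Y_i\ne0$, and let $\omega$ be the largest of the numbers $\omega_k$ in Lemma 3.3 for $Y_i$ and $[a_i,b_i]$. By (3.4),
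$$\log\|w\|_s-\log\|w\|_{s'}\le\omega(s'-s)+O(K)\tag{3.9}$$
for $0\ne w\in Y_i$ and $a_i\le s\le s'\le b_i$. One axis attains this bound up to $O(K)$. For the vector $v$ of Step 2 and $\nu=\nu_{\hat x_i,v}$, it follows that $\nu(0)-\nu(b_i)=\omega b_i+O(K)$. Applying (3.9) on $[0,s]$ and on $[s,b_i]$ then gives
$$\nu(0)-\nu(s)=\omega s+O(K)\qquad(0\le s\le b_i).\tag{3.10}$$

Put $a=a_i+\lambda$ and $b=b_i-\lambda$. The function $\nu$ falls by at most $\omega\lambda+O(K)$ on $[a_i,a]$, and by at least $\omega\lambda-O(K)$ on $[b,b_i]$. By convexity, each of its slopes $-1/j$ on $[a,b]$ satisfies
$$|1/j-\omega|\le O(K)/\lambda\le1/(16q^2).$$
If Step 3 is executed, then $\omega\ge1/q-O(K)/L$, so each such $j$ is at most $2q$. Reciprocals of distinct such integers differ by more than $1/(4q^2)$. Hence $\nu$ has a single slope $-1/m$ on $[a,b]$, with $m\le2q$. Rescale $v$ so that $\nu(s)=-s/m$ there.

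*Lemma 3.5 applies.* Take $\delta=2^{-G/5}$. Then $\delta\le2^a$, and $\delta\le d^{-c_1m}$ by (2.3). On $Y_0$, (2.1) gives $\|w\|_b\le2^{n\lambda-G/2}\|w\|_0\le\delta\|w\|_0$. The probe is $p=hv$ with $\log h=L/(4m)+O(\Lambda)$. Since $L/m\ge G$ and $b\ge0.9L$, both conditions on $h$ hold. Equation (2.2) is the equation $\ell(z)=0$.

*Straightness is inherited.* For $w\in Y_i$ and $s\in[a,b]$ we have $\delta\|w\|_0\le2^{s/m}\|w\|_s$. For $s\le0$ this follows from $\delta\le2^a$. For $s\ge0$, (3.9) and (3.10) give $\|w\|_0\le2^{s/m+O(K)}\|w\|_s$, and $\delta2^{O(K)}\le1$. Thus (3.5) and $\|v\|_s\le2^{1-s/m}$ show that
$$\max\{g^Tw:w\in B_s\cap Y_i\}=2^{s/m+O(q\Lambda)}.$$
Up to a factor $n$, the volume of a symmetric convex body is a central section times the width perpendicular to it. Therefore
$$V_{Y_{i+1}}(s)=V_{Y_i}(s)-s/m+\text{constant}+O(q\Lambda)\qquad(a\le s\le b).$$
The last error term does not depend on $K$. This proves the first half of $(*)$ for $i+1$.

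*A good point survives.* Put $\hat x_{i+1}=\hat x_i-tv$, where $t=\ell(\hat x_i)/g^Tv$. This point lies in $\mathcal A_{i+1}$. At the height $s=a_{i+1}-1=a+\lambda-1$, (3.5) gives
$$\|tv\|_s\le2\Gamma2^{-(\lambda-1)/m}\le1/(3\mu).$$
By (3.2), $\hat x_{i+1}\in S_s$. The induction is complete.

If the algorithm stops in Step 1, it evaluates $\hat x_i$. If it reaches Step 4, then $\omega\le2/q$. Since $a_i\ge-G/5$, (3.9) gives $\|w\|_{a_i}\le2^{G/q}|w|_0$ on $Y_i$. By (3.2), $\mathcal A_i\cap S_{a_i}$ contains the $|\cdot|_0$-ball in $\mathcal A_i$ of radius $2^{-G/q}/(3\mu)$ about $\hat x_i$. This ball lies in the ellipsoid of Step 4 and has relative radius at least $2^{-2G/q}$. So (E) finds a point of value at most $2^{a_i}$. ∎

**Lemma 3.7.** *Algorithm 2.2 costs $Pq^3$. If $\mathbb R^n$ is $c_0\Lambda$-straight on $[u-L,u+L]$, then afterwards the best value is at most $2^{u-G/5}$, unless (O1) has ended the computation.*

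**Proof.** At most $P$ points $\eta$ are submitted, and each uses Step 4 at most once. This gives the cost. Every point $z$ in Step 2 has $f(z)\le5f(x')\le2^{u-1}$, so it is a valid input for the sweep. Take $u=0$.

*The splitting.* The axes inequality gives $\|w\|_L\le2^{-G/2}\|w\|_0$ on $Y_0$. Apply Lemma 3.3 on $[0,L]$ with the axes of Step 1. Let $\alpha$ be the sum of the $\omega_i$ belonging to $Y_0$, and let $\beta$ be the sum of the others. Then $0\le\beta\le2nG/L=2n/G$. Writing $V=V_{\mathbb R^n}$, we have on $[0,L]$
$$V_{Y_0}(s)-V_{Y_0}(0)=\alpha s+O(n\Lambda),\qquad V(s)-V(0)=(\alpha+\beta)s+O(n\Lambda).$$
By straightness, the second relation extends to $[-L,0]$. By Lemma 3.3(1), the first extends there as an upper bound.

The section–projection inequality for symmetric convex bodies [15] states that $\operatorname{vol}(B_s\cap Y_0)\operatorname{vol}(\pi B_s)$ lies between $\operatorname{vol}B_s$ and $2^n\operatorname{vol}B_s$. Thus
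$$Q(s):=\log\operatorname{vol}(\pi B_s)=V(s)-V_{Y_0}(s)+O(n).$$
Since $Q$ is nondecreasing, for $-G\le s\le0$ we obtain
$$0\ge Q(s)-Q(0)\ge\beta s-O(n\Lambda)\ge-O(n\Lambda).$$
It follows that the first relation also holds on $[-G,0]$. So $Y_0$ is $K$-straight on $[-G,L]$, and Lemma 3.6 applies to every sweep.

Nested symmetric convex bodies with volume ratio $A$ differ by a dilation of at most $nA$; this follows from the section–width estimate used above. Hence $\pi B_{-G}\supset2^{-O(n\Lambda)}\pi B_0$. By (3.2) and the choice of $r$,
$$\operatorname{dist}_0(\zeta,\pi S_{s-1})\le3r\ \Longrightarrow\ \zeta\in\pi S_s\qquad(-G\le s\le0)\tag{3.11}$$
for $\zeta$ in the range of $\pi$, where distance is measured by $|\cdot|_0$.

*The algorithm never stops in Step 4.* Suppose Step 4 is used with a point $z$, and put $\phi=\min_{z+Y_0}f$. Three applications of (O1) halve the best value. By Lemma 3.6, the new best value is at most $\frac1{32}\max\{\phi,2^{-G/5}\}$.

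If $\phi\le2^{-G/5}$, the algorithm stops in Step 2. Otherwise put $2^s=\phi/2$. The new set $S$ lies in $S_{s-1}$, while $\pi z\notin\pi S_s$. By (3.11), $\operatorname{dist}_0(\pi z,\pi S)>3r$. Since $|\eta-\pi z|_0\le r$, we get $\operatorname{dist}_0(\eta,\pi S)>2r$. So the algorithm either stops in Step 2 or gives an answer in Step 3.

*The run of* (E) *cannot be completed.* In Step 3 put $a=\eta-\pi z$ and $e=\pi(x^*-z)$. Then $|a|_0>r$ and $|e|_0\le R_0$. Compare $z$ with $z+t(x^*-z)\in S$ for $t=r^2/(2R_0^2)$. Approximate minimality gives $\langle a,e\rangle_0\le r^2/2$. For $|\zeta-\pi x^*|_0\le r/2$ it follows that
$$\langle a,\zeta-\eta\rangle_0\le r|a|_0/2+r^2/2-|a|_0^2<0.$$
A completed run would contradict (E). If $\pi=0$, no answer can be given at all. In either case the algorithm stops in Step 2, which proves the claim. ∎

**Theorem 3.1.** *Under Assumptions 1–3, Algorithm 2.3 finds a point with $f-f^*\le2^{-D}$, evaluating $f$ only in $U$. Its cost is*
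$$\operatorname{poly}(n,\log d,\log D)\,D^{16/17}\ \text{ in variant A},\qquad\operatorname{poly}(n,d,\log D)\ \text{ in variant B}.$$

**Proof.** We call the decrease of $\log f$ at the best point the *gain* of an iteration. Before termination, $\log f$ lies in $[-D-1,0]$, and at the start of each iteration it is within $6$ of $u$.

*Variant A.* Here $q^4\le G\le Pq^4$ and $L\le Pq^8$. If choice A is not admissible, then $D\le Pq^8$, and repeated use of (O1) meets the bound.

Otherwise each iteration costs $Pq^3$ and gains at least $q^3/3$. If the straightness condition of Lemma 3.7 holds, it gains at least $G/5-6$. There are $O(D/G)$ iterations of this kind. By Lemma 3.4, the other heights lie in $O(nL)$ intervals of length $4L$, and each interval receives $O(L/q^3)$ iterations. The total cost is
$$Pq^3\big(D/G+nL^2/q^3\big)\le P(D/q+q^{16})\le PD^{16/17}.$$

*Variant B.* Each iteration costs $P$. Write $K_j,G_j,L_j$ for the parameters of $\mathrm B_j$. If no choice is admissible, then $D\le2L_0=\operatorname{poly}(n,d)$, and (O1) suffices.

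Call $u$ *good for $j$* if $\mathbb R^n$ is $K_j$-straight on $[u-L_j,u+L_j]$. By (3.3), the contraction hypothesis of Lemma 3.6 holds on all of $\mathbb R^n$, and $\phi=0$. So an iteration that is good for $j$ gains at least $G_j/10$.

Only $O(d)$ iterations are good for every admissible $j$, since the largest one has $L_j>D/4$. Classify the others by the least $j$ for which they are not good. By Lemma 3.4, the heights in one class lie in $O(n^2d^3)$ intervals of length $4L_j$. For $j=0$, each interval receives $O(L_0)$ iterations. For $j\ge1$, each iteration gains at least $G_j/20$, so each interval receives $O(d)$. There are $O(\log D)$ classes, and the bound follows. ∎

**Theorem 3.2.** *Let $f$ be a convex polynomial of degree at most $d$, with $|f|\le1$ on $U$ and a minimizer in $U$. Given $d$ and $0<\varepsilon\le1/4$, a point with $f-f^*\le\varepsilon$ can be found deterministically at cost $\operatorname{poly}(n,d,\log\log(1/\varepsilon))$.*

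**Proof.** Put $D=\max\{20,\lceil\log(4/\varepsilon)\rceil\}$, $R=2^{D+1}$ and
$$F(x)=\tfrac12f(Rx)+2^{-D}|Rx|^2.$$
Assumptions 1 and 2 hold because $f\ge-1$. The Markov and Chebyshev inequalities give $|\nabla f(z)|\le2d^2(2R)^{d-1}$ for $|z|\le R$, which implies Assumption 3. Apply variant B. Its output satisfies $f(Rx)\le2F(x)\le f^*+4\cdot2^{-D}$. ∎

We now remove the assumption that $f$ is a polynomial. Variant A depends only polynomially on $\log d$. It is therefore enough to find one convex polynomial of moderate degree that reproduces all the answers exactly.

**Theorem 3.3 (Uniform Superlinear Convergence Theorem).** *There is a deterministic algorithm which, given $n,M,\sigma$ and $0<\varepsilon\le1/2$, finds a point with $f-f^*\le\varepsilon$ for every $f\in\mathcal G(n,M,\sigma)$, at cost*
$$\operatorname{poly}(n,\sigma,\log M)\,\log^{19/20}(1/\varepsilon).$$
*Consequently, there is $T=\operatorname{poly}(n,\sigma,\log M)$ such that a single run, without a prescribed accuracy, has error at most $2^{-(N/T)^{20/19}}$ after cost $N$, for every $N\ge T$.*

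**Proof.** Put
$$D=\max\{20,\lceil\log(16M/\varepsilon)\rceil\},\quad k=(n\sigma D)^{C'},\quad A=9nMk^\sigma,\quad d=10A^3,$$
where $C'$ is an absolute integer. Let $N$ be the cost bound of variant A for $n,d,D$. Since $\log d=O(\sigma\log k+\log M)$ and $\log M\le D$, we have $N\le(C'n\sigma D)^{O(1)}$. We can therefore fix $C'$ so that $k\ge100(N+n+D)$.

Put $g=f/(4M)$ and
$$\Psi(x)=2^{-D}|x|^2+(3|x|/2)^d.$$
Run variant A on $g+\Psi$, interrupting it if it exceeds cost $N$ or attempts an undefined operation. It has then evaluated at most $N$ points, all in $U$. We construct a polynomial satisfying Assumptions 1–3 that has the same values and gradients at these points.

*Approximation.* Let $\chi$ be the indicator of the ball of radius $5/4$, convolved with $k+1$ uniform densities on balls of radius $1/(4k+4)$. Then $\chi=1$ on $U$, its support lies in $\frac32U$, and $\|\nabla^j\chi\|\le(8nk)^j$ for $j\le k$. By Leibniz's rule, the $k$th directional derivatives of $\chi g$ are bounded by $A^k$. Hence
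$$(\chi g)(x)=\int e^{i\xi^Tx}\psi(\xi)\,d\xi,\qquad|\psi(\xi)|\le\min\{1,(A/|\xi|)^k\}.$$
Restrict the integral to $|\xi|\le A^2$, and replace the exponential by its Taylor polynomial of degree $A^3$. This defines a real polynomial $g_0$. For $j\le2N$, on $U$,
$$\|\nabla^j(g-g_0)\|\le\int_{|\xi|>A^2}|\xi|^{j-k/2}\,d\xi+(2A^2)^{n+j}(2e/A)^{A^3/2}\le2^{-k}.$$

*Interpolation.* List the evaluated points as $z_0,\dots,z_J$, each occurring twice, so that $J<2N$. The Kergin interpolant of a smooth function $\varphi$ is
$$\mathcal K\varphi(x)=\sum_{j=0}^J\int_{\Sigma_j}\nabla^j\varphi\Big(\sum_{i=0}^jt_iz_i\Big)[x-z_0,\dots,x-z_{j-1}]\,dt,$$
where $\Sigma_j$ is the standard simplex of volume $1/j!$. It agrees with $\varphi$ and $\nabla\varphi$ at every repeated node [8, 10]. Put $\tilde g=g_0+\mathcal K(g-g_0)$. This polynomial has degree at most $A^3$ and matches $g$ and $\nabla g$ at the evaluated points. On $U$, the derivatives of $\tilde g-g$ of orders $0,1,2$ have norm at most
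$$2^{-k}\Big(1+\sum_{j\ge0}(1+j^2)2^j/j!\Big)\le2^{-D}.$$

*Verification.* Let $F=\tilde g+\Psi$. On $U$, the quadratic term of $\Psi$ makes $\nabla^2F$ positive definite. For $|x|\ge1$, Chebyshev's inequality along the line through $0$ and $x$ gives
$$\|\nabla^2\tilde g(x)\|\le A^2(2|x|)^{A^3}\le d(3/2)^d|x|^{d-2}.$$
The last quantity is the least eigenvalue of the Hessian of $(3|x|/2)^d$. So $F$ is convex on $\mathbb R^n$.

On $U$ we have $|\tilde g|\le\frac14+2^{-D}$, while $\Psi\ge(3/2)^d$ on the unit sphere. This gives Assumption 2. Assumption 3 follows from $|\nabla F|\le M+3+d(3/2)^d$ on $U$.

The run on $g+\Psi$ is thus also a run on $F$. By Theorem 3.1 it was not interrupted, and its output $x\in U$ satisfies $F(x)\le F(x^*)+2^{-D}$, where $x^*$ is the given minimizer of $f$. Since $\Psi\ge0$ and $\Psi(x^*)\le2^{-D}$, we obtain $g(x)\le g(x^*)+4\cdot2^{-D}$. Hence $f(x)-f^*\le\varepsilon$.

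The cost is $\operatorname{poly}(n,\sigma,\log M,\log D)D^{16/17}$, and $16/17<19/20$ absorbs the powers of $\log D$. For the last assertion, run the algorithm with $\varepsilon=2^{-2^j}$ for $j=0,1,\dots$ and keep the best point. ∎

PosSLP is the problem of deciding whether the integer computed by a division-free arithmetic circuit is positive [1].

**Corollary 3.1.** *Let $f\in\mathbb Z[x_1,\dots,x_n]$ be given by a division-free circuit, together with a bound $d$ on its degree in unary, and promised to be convex. Whether $f(x)\le0$ for some $x\in\mathbb R^n$ can be decided in polynomial time with an oracle for PosSLP.*

**Proof.** The coefficients of $f$ have bit size at most exponential in the input size. By quantifier elimination [2, Chapter 14], the sets
$$\{t:\exists x\ f(x)\le t\},\qquad\{t:\exists x\ (f(x)\le0,\ |x|^2\le t)\}$$
are described by univariate integer polynomials of at most exponential degree and bit size. Their nonzero finite endpoints therefore have modulus in $(2^{-H},2^H)$, for an explicit $H$ with $\log H$ polynomial.

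Put $F=f+2^{-2H-2}|x|^2$. If the answer is yes, then $\min F\le2^{-H-2}$. If it is no, then $\min F\ge2^{-H}$, because a convex polynomial bounded below attains its infimum [18, Theorem 1.1].

The minimizer of $F$ has norm at most $2^{2H+2}|\nabla f(0)|$. After scaling by doubly exponential powers of two, Theorem 3.2 approximates $\min F$ to within $2^{-H-2}$ in polynomially many operations. Gradients are obtained by differentiating the circuit. Storing numerators and denominators as circuits turns each comparison into PosSLP queries, as in [1]. ∎

## 4. Examples and a Lower Bound

**Example 4.1.** The test function of [5] is $x_1^4+x_1^2+x_2^4$. With $p=he_2$, equation (2.2) gives
$$x_2^+=\frac{2x_2^3}{3x_2^2+h^2}.$$
As $h\to0$ this becomes Newton's step $2x_2/3$. With the long probe $h=1$, the iterates from $x_2=1$ are exactly
$$\tfrac12,\quad\tfrac17,\quad\tfrac1{182},\quad\tfrac1{3014557}.$$
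This illustrates the elimination step only. We report no experiments with the full algorithm.

**Example 4.2.** Let $f$ be an average of logistic losses $\ln(1+e^{a_i^Tx})$ with $|a_i|\le A$, and suppose that it has a minimizer of norm at most $R$. The function $1/(1+e^{-t})$ is bounded on the strip $|\operatorname{Im}t|\le1$. By Cauchy's estimates, $x\mapsto f(2Rx)$ belongs to $\mathcal G(n,M,1)$ with $M=O(1+AR)$. Theorem 3.3 applies regardless of the rank or conditioning of the data.

The last example is constructed by an adversary.

**Theorem 4.1.** *For every deterministic method that evaluates $(f,f')$ at $N\ge1$ real points and then outputs a point, there is a convex polynomial $f\in\mathcal G(1,2,1)$ of degree at most $2N+2$, with $|f|\le1$ on $[-1,1]$, for which the output has error at least $2^{-O(N^3)}$.*

Thus at least of order $\log^{1/3}(1/\varepsilon)$ evaluations are necessary in Theorem 3.3. In Theorem 3.2, at least of order $\min\{d,\log^{1/3}(1/\varepsilon)\}$ are necessary.

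**Proof.** Let $\kappa=2^{-C''N}$ for a large absolute constant $C''$. Below, $\Gamma$ denotes factors $2^{O(N)}$ independent of $C''$. Put
$$r_j=\kappa^{2j},\qquad\rho_k=\kappa^{2k+1},\qquad W_k(t)=\prod_{j=1}^k(t^2+r_j^2).$$
Call a polynomial $f$ of degree at most $2N+2$ *$k$-flat at $a$* if $0\le f(a)\le k$, $f'(a)=0$, and on $\mathbb R$
$$f''(x)=(x-a)^{2(N-k)}Q(x),\qquad4^{-k}\le\frac{Q(x)}{W_k(x-a)}\le4^k.$$

We maintain the following property. After $k$ queries there is a center $z_k$ such that, for every $a$ with $|a-z_k|\le4\rho_k$, some polynomial that is $k$-flat at $a$ fits all the answers. For $k=0$, take $z_0=0$ and a multiple of $(x-a)^{2N+2}$.

Let $k<N$, and let $x_{k+1}$ be the next query. Choose $z_{k+1}=z_k\pm4\rho_k$ at distance at least $4\rho_k$ from it. Answer with a fitting polynomial $f$ that is $k$-flat at $z_{k+1}$.

Now take $a=z_{k+1}+\alpha$ with $|\alpha|\le4\rho_{k+1}$, and use the variable $t=x-a$. Put $m=2(N-k)$, $\rho=\rho_k$ and $r=r_{k+1}=\kappa\rho$. Then $|\alpha|\le4\kappa^2\rho$ and $f''=(t+\alpha)^mQ$. On $\mathbb R$ we have $W_k(t+\alpha)/W_k(t)\in[\frac12,2]$. The growth bound for polynomials outside an interval gives $|Q(t)|\le\Gamma W_k(|t|)$ for all complex $t$.

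Define $h$ by
$$h''=t^{m-2}(t^2+r^2)Q,\qquad h'(0)=0,\qquad h(0)=f|_{t=0}.$$
Integrating $f''-h''$ twice shows that $\Delta=f-h$ satisfies
$$|\Delta(t)|\le\Gamma\kappa^2|t|^{m+2}W_k(|t|)\qquad(t\in\mathbb C,\ |t|\ge\rho).\tag{4.1}$$

The nodes $t_j=x_j-a$ satisfy $|t_j|\ge3\rho_{j-1}\ge\max\{3\rho,r_j\}$ for $j\le k+1$. Put $\Pi(t)=\prod_{j\le k+1}(1-t/t_j)^2$. Then $|\Pi|\ge\Gamma^{-1}$ for $|t|\le\rho$, and
$$|\Pi(t)|\le\Gamma(|t|/\rho)^2\,W_k(|t|)/W_k(0)\qquad(|t|\ge\rho).$$
Let $e$ be the Taylor polynomial of degree $m$ of $\Delta/\Pi$ at $0$. Since $W_k(\rho)\le2^kW_k(0)$, Cauchy's estimates give $|e(t)|\le\Gamma\kappa^2\rho^2W_k(0)|t|^m$ for $|t|\ge\rho$. So $Z=\Delta-\Pi e$ also satisfies (4.1).

The polynomial $Z$ vanishes to order $m+1$ at $0$. By the maximum principle, $|Z(t)|\le\Gamma\kappa r|t|^{m+1}W_k(0)$ for $|t|\le\rho$. Combining the two ranges gives
$$|Z(t)|\le\Gamma\kappa|t|^mW_{k+1}(|t|)\qquad(t\in\mathbb C).$$
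Cauchy's estimate on the disc of radius $|t|/2$ about $t$ now yields $|Z''|\le\frac14h''$ on $\mathbb R$, provided $C''$ is large.

The polynomial $f-\Pi e=h+Z$ has degree at most $2N+2$. It fits all $k+1$ answers, because $\Pi$ vanishes doubly at each node. Its value at $t=0$ lies in $[0,k+\Gamma\alpha^2]\subset[0,k+1]$. It is therefore $(k+1)$-flat at $a$, which completes the induction.

After $N$ queries, choose $a=z_N\pm4\rho_N$ at distance at least $4\rho_N$ from the output. The fitting polynomial has $f''\ge4^{-N}W_N(0)$. The error is therefore at least $8\cdot4^{-N}W_N(0)\rho_N^2=2^{-O(N^3)}$.

Finally, $|a|\le1/2$, and $|f|\le\Gamma$ on the complex disc of radius $3$. Divide all polynomials and answers by this $\Gamma$, which can be fixed in advance. Cauchy's estimates then give $|f^{(j)}|\le j!$ on $[-2,2]$, as required. ∎

The correct exponent of $\log(1/\varepsilon)$ for analytic convex functions, with polynomial dependence on the dimension, thus lies between $1/3$ and $16/17$. We leave its value open.
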